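# Two-Way Secret-Key Capacity of a Pure-Loss Bosonic Link Against a Weak Eavesdropper Who Is Noisy or Has No Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Key agreement with unlimited two-way public discussion is studied for a bosonic broadcast channel. The receiver collects a fraction $\eta$ of the light without added noise, and a passive eavesdropper collects a fraction $\eta_E$. The key capacity is determined exactly in two regimes, at every mean photon number $N$ and over all adaptive, entangled encodings. If the eavesdropper must measure without seeing the discussion, and $\eta_E\le\eta(1-\sqrt\eta)^2/(1+\sqrt\eta)$, it equals $g(\eta N)-\log(1+\eta_EN)$, where $g$ is the thermal entropy. If she has a quantum memory but her receiver adds $N_E$ thermal photons, it equals $g(\eta N)-g(\eta_EN+N_E)+g(N_E)$ once $N_E$ exceeds an explicit threshold, about $2\eta_E+4(\eta_E/\eta)^2$ for $\eta_E\ll\eta\ll1$. In both regimes, coherent states and one forward message are optimal. For coherent-state protocols, the conditions relax to $\eta_E\le\eta$ and $\eta_E^2\le\eta^2N_E(N_E+1)$, and the first is also necessary against heterodyne detection. For a noiseless eavesdropper with a quantum memory we obtain only a bound, which shows that the known relative-entropy bound is not tight in general.

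## I. Introduction

Two parties can distill a secret key from a noisy broadcast channel by talking in public. Maurer [1] and Ahlswede and Csiszár [2] found the key capacity when the outputs $Y$ and $Z$ of the receiver (Bob) and the eavesdropper (Eve) are independent given the input $X$ of the sender (Alice). It is $\max I(X;Y|Z)$. For a Gaussian channel with gains $\eta,\eta_E$ and power $N$, this gives

$$\log\big(1+(\eta+\eta_E)N\big)-\log(1+\eta_EN).\tag{1}$$

For all positive parameters, (1) exceeds the wiretap capacity, so messages from Bob always help. Devetak and Winter [3] developed one-way key distillation for quantum states.

The optical counterpart of this channel is the bosonic broadcast channel. Pereg, Ferrara, and Bloch [4] studied its confidential messages and conference keys. Their converse assumes a minimum output-entropy conjecture, which follows from the recently proved entropy photon-number inequality [5]. Two restrictions of their model remain: the bosonic encoder sends coherent states, and key agreement uses one round of forward communication. They mention protocols with many rounds but do not analyze them.

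Without these restrictions, the capacity of a pure-loss link is known when Eve holds its entire environment, both at unlimited energy [6] and at finite energy [7], [8]. See [9] for general bosonic channels in that model. In a free-space link, however, Eve may collect only a small part of the light, with an imperfect receiver. For such restricted eavesdroppers, there are achievable rates and upper bounds that do not meet [10]–[12]. We are not aware of an earlier exact two-way capacity in this setting.

In this paper, we determine the capacity when Bob is noiseless and Eve is sufficiently weak and either noisy or without a quantum memory. Alice may use any entangled inputs, and the discussion may have any number of rounds. The capacity turns out to be the ordinary wiretap rate of Gaussian-modulated coherent states. Thus, in contrast with (1), feedback gives no advantage in these regimes, and neither does entanglement. We then treat coherent-state protocols, for which we find the exact point at which feedback starts to help against heterodyne detection, and we extend the results to conference keys.

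The main task is the converse. Following Tyagi and Watanabe [13], we compare a protocol with an experiment in which Alice and Bob are independent given Eve's knowledge. The new ingredient is a sharp inequality for the light that Bob does not collect, conditioned on an arbitrary outcome of his measurement. Its proof uses the analyticity of coherent-state amplitudes and a conditioning step in the spirit of stochastic localization [14]. We pass from a measuring to a quantum Eve through an auxiliary receiver, as in Gohari and Anantharam [15].

## II. Definitions and Related Work

### A. Notation, States, and Information Measures

Logarithms are natural, and $\bar\eta=1-\eta$. The thermal state $\tau(x)$ has entropy $g(x)=(x+1)\log(x+1)-x\log x$. We write $H$ for entropy, $h$ for differential entropy, and $D$ for relative entropy. Let $\varphi(z)=\pi^{-n}e^{-|z|^2}$ on $\mathbb C^n$. The symbol $\zeta$ always denotes a fresh random vector with density $\varphi$.

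An $n$-mode vector $\psi$ is represented by the entire function $\psi(y)=e^{|y|^2/2}\langle\psi|y\rangle$, where $|y\rangle$ is a coherent state. Then $\|\psi\|^2=\mathbb E|\psi(\zeta)|^2$. We call $\psi$ *regular* if it is a displacement of a vector with bounded photon number.

The beam splitter is the isometry $V_\eta|x\rangle=|\sqrt\eta x\rangle|\sqrt{\bar\eta}x\rangle$, and $\mathcal N_\eta$ is its first marginal. The contraction $V_\eta^\dagger$ maps $f_1\otimes f_2$ to $f_1(\sqrt\eta y)f_2(\sqrt{\bar\eta}y)$. Rescaling gives the Bombieri-type inequality

$$\mathbb E|(f_1f_2)(\sqrt{v_0}\zeta)|^2\le\mathbb E|f_1(\sqrt{v_1}\zeta)|^2\;\mathbb E|f_2(\sqrt{v_2}\zeta)|^2,\qquad\frac1{v_0}=\frac1{v_1}+\frac1{v_2}.\tag{2}$$

For a positive trace-class operator $\sigma=\sum_j|F_j\rangle\langle F_j|$, or for a single vector, define

$$G_\sigma(y;v)=\sum_j\mathbb E|F_j(y+\sqrt v\zeta)|^2=\sum_j\sum_{I\in\mathbb N_0^n}\frac{v^{|I|}}{I!}|\partial^IF_j(y)|^2 .$$

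We use the following properties.

- **(G1)** $G_{\mathcal N_\lambda(\sigma)}(y;v)=G_\sigma(\sqrt\lambda y;1-\lambda+\lambda v)$. Heterodyne detection of a fraction $\kappa$ of $\sigma$ has density $p^\kappa_\sigma(z)=\varphi(z)G_\sigma(\sqrt\kappa z;1-\kappa)$. The map $z\mapsto\sqrt rz+\sqrt{1-r}\zeta$ takes $p_\sigma^\kappa$ to $p_\sigma^{r\kappa}$.
- **(G2)** $G_\sigma(\cdot\,;v)$ is a sum of squared moduli of entire functions, so its logarithm is plurisubharmonic. Averaging over the phase of $\zeta$ gives $\mathbb E\log G_\sigma(y+r\zeta;v)\ge\log G_\sigma(y;v)$.
- **(G3)** $\log G_\sigma(y;v)$ is nondecreasing and convex in $\log v$.

### B. Bosonic Broadcast Channel

Let $\eta,\eta_E>0$ and $\eta+\eta_E\le1$. The channel is specified by its action on coherent states,

$$|x\rangle\langle x|\mapsto|\sqrt\eta x\rangle\langle\sqrt\eta x|_B\otimes\omega_E^x .$$

The remaining light is lost to everyone. We consider three eavesdroppers.

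- **Heterodyne (het).** Eve obtains the classical output $\sqrt{\eta_E}x+\zeta$.
- **Measuring (meas).** Eve receives $|\sqrt{\eta_E}x\rangle$ and keeps only the outcome of a measurement. The measurement may be collective and tailored to the protocol, but it cannot depend on the public messages.
- **Thermal (th).** Eve receives $\tau(N_E)$ displaced by $\sqrt{\eta_E}x$ and has an unlimited quantum memory. She does not hold a purification of this noise.

### C. Interactive Key Agreement

**Definition 1.** In an $(M,n,\varepsilon)$ protocol, Alice and Bob start uncorrelated and use the channel $n$ times. Before, between, and after the uses, they apply arbitrary local instruments and exchange finitely many public messages from finite alphabets. The transcript is $F$. The expected total input photon number is at most $nN$, where $0<N<\infty$. The outputs $K,\hat K\in[1:M]$ satisfy

$$\Pr(K\ne\hat K)\le\varepsilon,\qquad\tfrac12\big\|\rho_{KFE^n}-\tfrac{\mathbb 1}M\otimes\rho_{FE^n}\big\|_1\le\varepsilon .$$

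In the measuring model, this must hold for every admissible measurement. The capacities $\mathcal K_{\rm het}$, $\mathcal K_{\rm meas}$, and $\mathcal K_{\rm th}$ are the suprema of the rates $\frac1n\log M$ achievable as $n\to\infty$ and $\varepsilon\to0$.

In a *coherent-state protocol*, Alice is classical. She sends coherent states chosen from private randomness and the past messages. Bob remains unrestricted. We mark these capacities by a superscript "coh".

### D. Related Work

The wiretap rates $I(X;B)-I(X;E)$ of Gaussian-modulated coherent states are

$$R_{\rm het}=g(\eta N)-\log(1+\eta_EN),\qquad R_{\rm th}=g(\eta N)-g(\eta_EN+N_E)+g(N_E).$$

The first also arises in coherent-state data locking [16], [17]. The second has the form of the confidential rate in [4], with no noise at Bob. For $N_E=0$ and unlimited energy, Pan et al. [10], using the relative-entropy bound of [11], obtained

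$$\log(\eta/\eta_E)\le\mathcal K_{\rm th}\le\log(1+\eta/\eta_E).\tag{3}$$

We use four known results.

- **(T1)** [18] The heterodyne density $p$ of an $n$-mode state satisfies $h(p)\ge n\log(\pi e)$ and $\int p^\alpha\le\alpha^{-n}\pi^{-n(\alpha-1)}$ for $\alpha>1$.
- **(T2)** [19] Let $Y$ have density $f\varphi$, and let $p_r$ be the density of $\sqrt rY+\sqrt{1-r}\zeta$, for $0\le r\le1$. Then $D(p_1\|\varphi)-D(p_r\|\varphi)\le(1-r)\,\mathbb E|\partial\log f(Y)|^2$, where $\partial$ is the holomorphic gradient. This is the integrated decay of Fisher information along the Ornstein–Uhlenbeck semigroup.
- **(T3)** [20] If $K\in[1:M]$ is classical, changing the state by $\varepsilon$ in half trace norm changes $H(K|E)$ by at most $\varepsilon\log M+g(\varepsilon)$.
- **(T4)** For i.i.d. finite data $X^n$ and finite-dimensional side information $B^n$, a message of any rate above $H(X|B)$ lets Bob recover $X^n$ [21]. Hashing extracts a key whose length is the smooth min-entropy given Eve, less the message length and $o(n)$. For i.i.d. states with $H(X)<\infty$, that min-entropy is at least $nH(X|E)-o(n)$, also for infinite-dimensional $E$ [22].

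## III. Main Results — Arbitrary Encodings

### A. Key Capacity

Define

$$c=c(\eta)=\frac{(1-\sqrt\eta)^2}{1+\sqrt\eta},\qquad\nu(x)=\sqrt{x(x+1)} .$$

Note that $c\to1$ as $\eta\to0$. For instance, $c>0.9$ at 30 dB of loss.

**Theorem 1.** *For every $N>0$, the following hold.*

*(a) If $\eta_E\le c\eta$, then $\mathcal K_{\rm het}=\mathcal K_{\rm meas}=R_{\rm het}$.*

*(b) If $N'=N_E-2\eta_E/\bar\eta$ is positive and $2\eta_E\le c\eta\,\nu(N')$, then $\mathcal K_{\rm th}=R_{\rm th}$.*

*In both cases, the capacity is achieved with coherent states and one message from Alice.*

Achievability is shown in Appendix B, for all parameters. The converse occupies the rest of this section. We first record a consequence.

**Corollary 2.** *Let $N_E=0$ and $N_*=2\eta_E/\bar\eta+\big(2\eta_E/(c\eta)\big)^2$. Then*

$$0\le\mathcal K_{\rm th}-\big[g(\eta N)-g(\eta_EN)\big]\le g(N_*).$$

Indeed, Eve can add $N_*$ noise photons herself, after which Theorem 1(b) applies.

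*Remark 1.* For $\eta=10^{-3}$ and $\eta_E=10^{-6}$, we have $g(N_*)<10^{-4}$, whereas the gap in (3) is about $10^{-3}$. Letting $N\to\infty$ shows that the upper bound in (3) is not tight in general.

### B. The Post-Selected Environment

Let $\psi$ be a regular unit vector at the input of $n$ channel uses. Let $w$ be a regular vector representing an outcome of Bob's measurement. Put

$$P=\|\langle w|V_\eta\psi\|^2,\qquad\Phi=P^{-1/2}\langle w|V_\eta\psi,$$

and assume $P>0$. Thus $\Phi$ is the state of the environment given Bob's outcome. With $\hat N$ the total photon number and $\hat a$ the vector of annihilation operators, set

$$m_0=\frac\eta{\bar\eta}\langle\hat N\rangle_\Phi,\qquad\mathrm{Var}=m_0-\frac\eta{\bar\eta}|\langle\hat a\rangle_\Phi|^2\ge0 .$$

A *tap of size $s$* is heterodyne detection of a part of the environment that carries a fraction $s\eta$ of the input. Given $w$, its outcome $Z_s$ has density $p_s=p_\Phi^{s\eta/\bar\eta}$. The probability of $w$ given the tap outcome is $P(w|z)=P\,p_s(z)/p_\psi^{s\eta}(z)$.

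We compare $p_s$ with the unnormalized density $q_s=p_w^s$, which depends on $w$ alone. Define

$$U(s)=\int p_s\log q_s+n\log(\pi e)=\mathbb E\log G_w(\sqrt sZ_s;1-s)-sm_0,\tag{4}$$

where we used $\mathbb E|Z_s|^2=n+sm_0$.

**Lemma 3.** *For $0<s<\bar\eta$,*

$$U(s)\ge\log P-\frac{s\eta}{1-s}\,\mathrm{Var}.$$

*Proof.* Displacing $\psi$, and $w$ and $\Phi$ along with it, changes neither side. We may therefore assume that $\Phi$ has zero mean, so that $\mathrm{Var}=m_0$.

We first factor $\Phi$. Write $\sigma=\mathcal N_{\bar\eta}(|w\rangle\langle w|)=\sum_j|F_j\rangle\langle F_j|$, and consider the maps

$$T\psi=\langle w|V_\eta\psi,\qquad T'(u_j)_j=\sum_jV_\eta^\dagger(F_j\otimes u_j).$$

For a coherent state $|\beta\rangle$, completing the square and using (G1) gives

$$\|T^\dagger|\beta\rangle\|^2=e^{-\eta|\beta|^2}G_w(\sqrt{\eta\bar\eta}\beta;\eta)=e^{-\eta|\beta|^2}G_\sigma(\sqrt\eta\beta;0)=\|T'^\dagger|\beta\rangle\|^2 .$$

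Coherent-state expectations determine a bounded operator, so $TT^\dagger=T'T'^\dagger$. By polar decomposition, $T=T'C$ for a contraction $C$. Hence there are vectors $u_j$ with $\sum_j\|u_j\|^2\le1$ such that

$$\sqrt P\,\Phi(y)=\sum_jF_j(\sqrt\eta y)\,u_j(\sqrt{\bar\eta}y).$$

Let $u=\sum_j|u_j\rangle\langle u_j|$ and $\kappa=s/\bar\eta$. Apply (2) to each term around the point $y=\sqrt\kappa z$, with

$$v_1=\frac{1-\kappa}\eta,\qquad v_2=\frac{1-s}{\bar\eta},\qquad\text{so that}\qquad\frac{1-\kappa}{v_0}=1-\frac{s\eta}{1-s}.$$

Summing over $j$ by the triangle and Cauchy–Schwarz inequalities, and using (G1), we obtain

$$P\,G_\Phi(\sqrt\kappa z;v_0)\le G_w(\sqrt{\eta s}z;1-s)\;G_u(\sqrt sz;1-s).\tag{5}$$

Let $Z'$ have density $p_\Phi^\kappa$. Since $\mathbb E\,G_\Phi(\sqrt\kappa\zeta;v)=\langle(\kappa+v)^{\hat N}\rangle_\Phi$, the mean of $v\,\partial_v\log G_\Phi(\sqrt\kappa Z';v)$ at $v=1-\kappa$ is $(1-\kappa)\langle\hat N\rangle_\Phi$. By (G3),

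$$\mathbb E\log\frac{G_\Phi(\sqrt\kappa Z';v_0)}{G_\Phi(\sqrt\kappa Z';1-\kappa)}\ge(1-\kappa)\langle\hat N\rangle_\Phi\log\frac{v_0}{1-\kappa}\ge\Big(s-\frac{s\eta}{1-s}\Big)m_0 .$$

Moreover, $p_u^s$ has mass at most one, so

$$\mathbb E\log\frac{G_\Phi(\sqrt\kappa Z';1-\kappa)}{G_u(\sqrt sZ';1-s)}=D(p_\Phi^\kappa\|p_u^s)\ge0 .$$

Together with (5), these bounds give

$$\mathbb E\log G_w(\sqrt{\eta s}Z';1-s)\ge\log P+\Big(s-\frac{s\eta}{1-s}\Big)m_0 .$$

Finally, $Z_s$ has the law of $\sqrt\eta Z'+\sqrt{\bar\eta}\zeta$. By (G2), the left side is at most $\mathbb E\log G_w(\sqrt sZ_s;1-s)$. Now use (4). ∎

The loss in Lemma 3 is proportional to a variance. The next lemma recovers it by passing to a weaker tap.

Let $s_0=(1-\sqrt\eta)/(1+\sqrt\eta)$, so that $c=s_0(1-\sqrt\eta)$ and $s_0\eta\le\bar\eta/4$. Perform a tap $Y=Z_{s_0}$. Given $Y=y$, the remaining light is in a state $V_{\eta'}\psi_y$, where $\psi_y$ is regular and $\eta'=\eta/(1-s_0\eta)$. Let $\mathrm{Var}_y$ be the variance defined above for $(\psi_y,w,\eta')$. Set $\mathcal V=\mathbb E\,\mathrm{Var}_Y$, with $Y\sim p_{s_0}$.

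**Lemma 4.** *For $0<s\le c$,*

$$\mathbb E\log\frac{P(w|Z_s)}{q_s(Z_s)}\le n\log(\pi e)-(c-s)\mathcal V .\tag{6}$$

*Proof.* We have $\eta'/(1-s_0)\le\sqrt\eta$, as this is equivalent to $2\eta\le1+\sqrt\eta$. In particular, $s_0<1-\eta'$. Apply Lemma 3 to $(\psi_y,w,\eta')$, with a second tap of size $s_0$. Averaged over $y$, the density of this second tap is again $p_{s_0}$. Thus

$$U(s_0)\ge\mathbb E\log P(w|Y)-(s_0-c)\mathcal V.\tag{7}$$

Let $\lambda=s_0\eta/\bar\eta$ and $f=p_{s_0}/\varphi$. Given $w$ and $Y=y$, the remaining environment is represented by $\Phi(\sqrt\lambda y+\sqrt{1-\lambda}\,\cdot)$, up to normalization. Its mean amplitude has squared norm $\frac{1-\lambda}\lambda|\partial\log f(y)|^2$, and its photon number averages to $(1-\lambda)\langle\hat N\rangle_\Phi$. Since $\eta'/(1-\eta')=\eta/(\bar\eta(1-\lambda))$,

$$\mathcal V=m_0-\frac1{s_0}\mathbb E|\partial\log f(Y)|^2 .$$

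Also, $h(p_s)=n\log(\pi e)+sm_0-D(p_s\|\varphi)$. Hence (T2), with $r=s/s_0$, gives

$$h(p_{s_0})-h(p_s)\ge(s_0-s)\mathcal V .$$

By (G1) and data processing, $D(p_s\|q_s)\le D(p_{s_0}\|q_{s_0})$. Since $\int p_s\log q_s=-h(p_s)-D(p_s\|q_s)$, it follows that

$$U(s)\ge U(s_0)+(s_0-s)\mathcal V.\tag{8}$$

Lastly, $\mathbb E\log P(w|Z_s)=\log P+D(p_s\|p_\psi^{s\eta})$, which is at most $\mathbb E\log P(w|Y)$ by data processing. Combining this with (7) and (8) proves (6). ∎

### C. Comparison of Eavesdroppers

**Lemma 5.** *Let $N'>0$ and $0\le v\le\nu(N')$. For a random $y\in\mathbb C^n$ with law $\mu$, let $\mathcal E(\mu)$ be the average of $\tau(N')^{\otimes n}$ displaced by $y$, and let $\mathcal Z(\mu)$ be the law of $y+\sqrt v\zeta$. Then, for all $\mu_0,\mu_1$,*

$$D(\mathcal E(\mu_1)\|\mathcal E(\mu_0))\le D(\mathcal Z(\mu_1)\|\mathcal Z(\mu_0)).$$

*In particular, for every ensemble of laws $\mu$, the Holevo information through $\mathcal E$ is at most the mutual information through $\mathcal Z$.*

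The proof is given in Appendix A.

### D. Converse Proof

Since $\mathcal K_{\rm meas}\le\mathcal K_{\rm het}$, it suffices to treat the heterodyne and thermal models. Let $R(N)$ be the claimed capacity. Set $s=\eta_E/\eta\le c$ in case (a), and $s=\eta_E/(\eta\,\nu(N'))\le c/2$ in case (b).

We have $g'(x)\le1/\nu(x)$ and $\nu'\ge1$. So in both cases, the term subtracted in $R(N)$ has slope at most $\eta/(1+\eta N)$. This is less than the slope of $g(\eta N)$, and hence $R$ is increasing.

Fix an $(M,n,\varepsilon)$ protocol, and put $\Delta=H(K|F,E^n)-H(K|\hat K)$. By (T3) and Fano's inequality, $\Delta\ge(1-2\varepsilon)\log M-3\log2$. We show that $\Delta\le nR(N)$.

*Step 1: Photon-number cutoffs.* Let Alice replace an input by the vacuum whenever its photon number exceeds a cutoff. Choose the cutoffs large, starting from the last use. This changes $\Delta$, and raises the mean photon number, by arbitrarily little. We may therefore assume that the inputs have bounded photon number and that their actual mean per use is $N>0$. (If the mean is zero, the channel carries nothing and $\Delta\le0$.)

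Run $L$ copies in parallel, a device also used in [7], and put $\ell=nL$. Let $k_t$ be the mean photon number reaching Bob in use $t$ of one copy, and let $\hat N_t$ be the total over the copies. Fix $\delta>0$. On receiving these $L$ modes, Bob privately measures $\max\{\hat N_t,\lceil L(k_t+\delta)\rceil\}$ and then continues as before. Let $J$ be the sum of his $n$ outcomes.

By the law of large numbers and gentle measurement, all states in the protocol change by $o(1)$ in trace norm as $L\to\infty$. The photon numbers have bounded second moments, so the mean input photon number is $\ell N+o(\ell)$, and

$$\mathbb EJ\le\ell(\eta N+\delta)+o(\ell).\tag{9}$$

By (T3), the new protocol has $\Delta_L=L\Delta-o(\ell)$. From now on, $F,K,\hat K,E$ refer to this protocol.

*Step 2: Product form.* Along a fixed transcript $f$, Alice's operations commute with Bob's. Composing hers gives a positive operator $\rho_{f,k}$ on the $\ell$ input modes. Composing his gives a positive operator $m_{f,\hat k,J}$ on the output modes, supported on at most $J$ photons. The probability of $(f,k,\hat k,J)$ is the expectation of $m_{f,\hat k,J}$ in the image of $\rho_{f,k}$ under the channel. The same formula holds for any other memoryless channel.

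Both operators have finite rank. Decompose them into rank-one terms $|\psi_{f,a}\rangle\langle\psi_{f,a}|$ and $|w\rangle\langle w|$. This defines random labels $A$ and $W$ such that $(F,A)$ determines $K$, and $(F,W)$ determines $\hat K$ and $J$. Write $\Omega=(F,A,W)$.

Let $Z$ be a tap of size $s$. In case (a), this is Eve's output. The joint law is

$$\mathsf P(f,a,w,z)=p^{s\eta}_{\psi_{f,a}}(z)\,P(w|z),$$

where $P(w|z)$ is computed for the normalization of $\psi_{f,a}$.

*Step 3: A reference experiment.* Let $\tau=\tau(\eta N)^{\otimes\ell}$ and $r=p_\tau^s$. Define $\Lambda_z\ge0$ by $\mathrm{Tr}(\rho\Lambda_z)=p_\rho^s(z)$. Then $\tau^{1/2}\Lambda_z\tau^{1/2}/r(z)$ is a product state whose $i$th factor depends only on $z_i$. Let $\sigma^z$ be its average over a common phase rotation of all modes.

Run the protocol with Bob's light replaced by $\sigma^Z$. For each value of the phase, this is a memoryless channel. Hence

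$$\mathsf Q(f,a,w,z)=p^{s\eta}_{\psi_{f,a}}(z)\,\langle w|\sigma^z|w\rangle$$

is a probability law. Under $\mathsf Q$, the labels $A$ and $W$ are independent given $(F,Z)$. Therefore,

$$I(K;\hat K|F,Z)\le I(A;W|F,Z)\le D(\mathsf P\|\mathsf Q).$$

Let $\bar w$ be the phase average of $|w\rangle\langle w|$, and put $\theta=\eta N/(1+\eta N)$. The operator $\bar w$ commutes with $\tau$ and is supported on at most $J$ photons. The pinching inequality gives $\bar w\ge|w\rangle\langle w|/(J+1)$. Thus

$$\langle w|\sigma^z|w\rangle=\frac{\mathrm{Tr}(\tau^{1/2}\bar w\tau^{1/2}\Lambda_z)}{r(z)}\ge\frac{\theta^J\,q_s(z)}{(1+\eta N)^\ell\,(J+1)\,r(z)} .$$

Apply Lemma 4 for each value of $\Omega$, and average. We have $\mathbb E\log(J+1)=o(\ell)$ and $\mathbb E\log r(Z)=-\ell\log(\pi e(1+s\eta N))+o(\ell)$. With (9), this yields

$$I(K;\hat K|F,Z)\le\ell\Big[g(\eta N)-\log(1+s\eta N)+\delta\log\frac1\theta\Big]-(c-s)\,\mathbb E\mathcal V+o(\ell).\tag{10}$$

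In case (a), $\Delta_L\le I(K;\hat K|F,Z)$. Letting $L\to\infty$ and then $\delta\to0$ proves $\Delta\le nR(N)$.

*Step 4: The thermal eavesdropper.* Let $Y'$ be a tap that carries a fraction $\bar\eta/2$ of the input, and put $y=\sqrt{2\eta_E/\bar\eta}\,Y'$. Eve's output can be produced by displacing $\tau(N')^{\otimes\ell}$ by $y$, since the resulting broadcast channel acts correctly on coherent states. Up to scale, $Z$ can be produced as $y+\sqrt v\zeta$, where

$$v=\frac{\eta_E}{s\eta}-\frac{2\eta_E}{\bar\eta}\in[0,\nu(N')].$$

Lemma 5 gives $I(F;E)\le I(F;Z)$ and $I(\Omega;E|K,F)\le I(\Omega;Z|K,F)$. By the chain rule,

$$\begin{aligned}\Delta_L&\le I(K;\hat K|F,Z)+I(K;Z|F)-I(K;E|F)\\&\le I(K;\hat K|F,Z)+\big[h(Z)-H(E)\big]+\big[H(E|\Omega)-h(Z|\Omega)\big].\end{aligned}\tag{11}$$

For the first bracket, apply Lemma 5 to the actual law of $y$ and its Gaussian law under the input $\tau(N)^{\otimes\ell}$. The two cross-entropies depend only on the mean photon number. Hence

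$$h(Z)-H(E)\le\ell\big[\log(\pi e(1+s\eta N))-g(\eta_EN+N_E)\big]+o(\ell).\tag{12}$$

For the second bracket, take the tap $Y$ of Lemma 4 disjoint from $Y'$. This is possible because $s_0\eta\le\bar\eta/4$. Lemma 5 gives $I(Y;E|\Omega)\le I(Y;Z|\Omega)$, so conditioning on $Y$ can only increase the bracket.

Given $(\Omega,Y)$, the variable $Z$ has a heterodyne density, so its entropy is at least $\ell\log(\pi e)$ by (T1). Eve's state, displaced to zero mean, has $\ell N_E+(\eta_E/\eta)\mathrm{Var}_Y$ photons on average. Thermal states maximize entropy, $g$ is concave, and $(\eta_E/\eta)g'(N_E)\le s$. Therefore,

$$H(E|\Omega)-h(Z|\Omega)\le\ell\big[g(N_E)-\log(\pi e)\big]+s\,\mathbb E\mathcal V.\tag{13}$$

Substituting (10), (12), and (13) into (11), we obtain

$$\Delta_L\le\ell\big[R_{\rm th}+\delta\log(1/\theta)\big]-(c-2s)\,\mathbb E\mathcal V+o(\ell).$$

Since $2s\le c$, letting $L\to\infty$ and then $\delta\to0$ completes the converse. ∎

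## IV. Main Results — Coherent States and Conference Keys

### A. Coherent-State Protocols

**Theorem 6.** *For every $N>0$, the following hold.*

*(a) If $\eta_E\le\eta$, then $\mathcal K^{\rm coh}_{\rm het}=\mathcal K^{\rm coh}_{\rm meas}=R_{\rm het}$.*

*(b) If $\eta_E\le\eta\,\nu(N_E)$, then $\mathcal K^{\rm coh}_{\rm th}=R_{\rm th}$.*

*(c) If $\eta_E>\eta$, then $\mathcal K^{\rm coh}_{\rm het}>R_{\rm het}$.*

Achievability is again given by Appendix B, and part (c) is proved in Appendix C.

For the converse, repeat Subsection III-D with $s=\eta_E/\eta$ in (a) and $s=\eta_E/(\eta\,\nu(N_E))$ in (b), so that $s\le1$. In Step 1, cut off the amplitudes instead of the photon numbers. In Step 2, let $A$ be Alice's private randomness, so that $(F,A)$ determines a coherent input $|x\rangle$. Define $Z=\sqrt{s\eta}x+\zeta$. Then $P(w|z)=P$.

To replace Lemma 4, displace so that $x=0$. By (G2) and (G3),

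$$\mathbb E\log G_w(\sqrt s\zeta;1-s)\ge\log|w(0)|^2=\log P .$$

This is (6) with $\mathcal V=0$, for every $s\le1$. Step 3 is unchanged. In Step 4, take $y=\sqrt{\eta_E}x$ and $N'=N_E$. Then (13) holds with equality and $\mathcal V=0$. ∎

*Remark 2.* The pure-loss channel of [4] has $\eta_E=1-\eta$. If Eve uses heterodyne detection, its interactive coherent-state key capacity equals $g(\eta N)-\log(1+(1-\eta)N)$ exactly when $\eta\ge\frac12$.

*Remark 3.* The outputs here are independent given $x$. The classical theorem [1], [2] would therefore suggest the rate $I(X;B|Z)=g(\eta N/(1+\eta_EN))$. This is strictly larger than $R_{\rm het}$, since $g(x)-\log x$ is decreasing. So that theorem fails when Bob's output is quantum, even though Alice and Eve are classical.

### B. Conference Key Agreement

Suppose that $m$ noiseless receivers have transmissivities $\eta_1\le\dots\le\eta_m$, with $\eta_E+\sum_i\eta_i\le1$. All of them take part in the discussion and must output Alice's key. Put $\lambda=1-\sum_{i\ge2}\eta_i$.

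**Corollary 7.** *If $(\eta_1/\lambda,\eta_E/\lambda,N_E)$ satisfies the condition of Theorem 1(a) or 1(b), then the conference-key capacity is the corresponding rate $R_{\rm het}$ or $R_{\rm th}$ with $\eta=\eta_1$. For coherent-state protocols, the condition of Theorem 6(a) or 6(b) with $\eta=\eta_1$ suffices.*

*Proof.* Every receiver can attenuate his light to $\eta_1$ and follow Appendix B. For the converse, merge receivers $2,\dots,m$ with Alice. The merged party uses a channel with transmissivities $\eta_1/\lambda$ and $\eta_E/\lambda$, at photon number $\lambda N$, so Theorem 1 applies. In a coherent-state protocol, Alice can sample the other receivers' messages herself, so Theorem 6 applies. ∎

## V. Discussion

### A. Noise at the Receiver

The exact formulas assume that Bob is noiseless. They do not cover the lossy channel of [4], in which both outputs carry correlated thermal noise. Suppose instead that Bob's receiver adds $N_B$ independent noise photons. This cannot raise the capacity, and it lowers the rate of Appendix B by at most $g(N_B)$. Under the same conditions, our formulas then give the capacity to within $g(N_B)$.

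### B. Remaining Cases

We do not claim that $c(\eta)$ is the best constant. Theorem 6(c) shows that it cannot exceed $1$ in the heterodyne model, so it is asymptotically optimal as $\eta\to0$. With arbitrary encodings, we have not settled the range $c\eta<\eta_E\le\eta$. For a thermal eavesdropper below our noise thresholds, including $N_E=0$, we have only bounds. All our converses are weak converses, and Eve is passive throughout.

## Appendix A: Proof of Lemma 5

We compare the two channels through $\chi^2$-type quantities, as Makur and Polyanskiy [23] do for classical channels. By data processing, we may take $v=\nu(N')$. Let $\tau_y$ denote the displaced thermal state.

Let $O$ be a real multiple of the identity plus a Hermitian operator supported on at most $j$ photons. Then $O$ is an integral of displacement operators $\mathsf D(\xi)$ against a finite complex measure. Replace each $\mathsf D(\xi)$ in this integral by the function

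$$e^{-(N'+1/2-v)|\xi|^2}\,e^{\xi\cdot\bar z-\bar\xi\cdot z}.$$

Since $v<N'+\frac12$, the result is a bounded real function $o(z)$. We claim that

$$\mathrm{Tr}(\tau_yO)=\mathbb E\,o(y+\sqrt v\zeta),\qquad\mathrm{Tr}(\tau_y^{1/2}O\tau_y^{1/2}O)=\mathbb E\,o(y+\sqrt v\zeta)^2.\tag{14}$$

It suffices to check the linear and sesquilinear versions at $y=0$, on displacement operators. Put $\chi(\xi)=e^{-(N'+1/2)|\xi|^2}$. Both sides of the first identity equal $\chi(\xi)$. For the second, the two-mode squeezed purification of $\tau_0$ gives

$$\mathrm{Tr}\big(\tau_0^{1/2}\mathsf D(\xi)^\dagger\tau_0^{1/2}\mathsf D(\xi')\big)=\chi(\xi)\chi(\xi')\,e^{2\nu(N')\,\mathrm{Re}\,\bar\xi\cdot\xi'},$$

and the Gaussian integral has the same value.

Put $\mu_t=(1-t)\mu_0+t\mu_1$ and $p_t=\mathcal Z(\mu_t)$. Let $\rho_t$ be the restriction of $\mathcal E(\mu_t)$ to the finite-dimensional algebra spanned by the operators $O$. These states are faithful. Taylor's formula for $t\mapsto D(\rho_t\|\rho_0)$ gives

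$$D(\rho_1\|\rho_0)=\int_0^1(1-t)\,\sup_O\Big\{2\,\mathrm{Tr}\big((\rho_1-\rho_0)O\big)-\int_0^1\mathrm{Tr}(\rho_t^rO\rho_t^{1-r}O)\,dr\Big\}dt .$$

The inner integrand is convex in $r$ and symmetric about $\frac12$, so it is smallest at $r=\frac12$. The form $\mathrm{Tr}(\rho^{1/2}O\rho^{1/2}O)$ is concave in $\rho$, and it does not decrease when $\rho$ is restricted to a subalgebra containing $O$ [24]. By (14), the expression in braces is thus at most

$$2\int(p_1-p_0)\,o-\int p_t\,o^2\le\int\frac{(p_1-p_0)^2}{p_t}.$$

Integrating against $(1-t)\,dt$ gives $D(p_1\|p_0)$. As $j\to\infty$, $D(\rho_1\|\rho_0)$ increases to $D(\mathcal E(\mu_1)\|\mathcal E(\mu_0))$. ∎

## Appendix B: Achievability Proof for Theorems 1 and 6

Alice sends i.i.d. coherent states with amplitude $X=\sqrt N\zeta$. Let $\tilde X$ be the cell of $X$ in a square grid of cell area $b$. Let $\hat X$ be obtained by merging all cells outside a large square, and let $B'$ be Bob's mode truncated at a large photon number. By lower semicontinuity, these choices can be made so that $I(\hat X;B')\ge g(\eta N)-\delta$.

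By (T4), a message of rate $H(\hat X|B')+\delta$ lets Bob recover $\hat X^n$. A further rate $H(\tilde X|\hat X)+\delta$ lets him recover $\tilde X^n$. The total is at most $H(\tilde X)-g(\eta N)+3\delta$. Alice sends this together with the choice of a hash function. It remains to bound the smooth min-entropy of $\tilde X^n$.

*Thermal eavesdropper.* By (T4), its rate is at least

$$H(\tilde X)-I(X;E)=H(\tilde X)-g(\eta_EN+N_E)+g(N_E).$$

Hence $R_{\rm th}$ is achievable.

*Measuring eavesdropper.* Trace distance is a supremum over finite partitions, so we may assume finitely many outcomes. Put $N_0=N/(1+\eta_EN)$. Given any outcome $e$, the density of $X^n$ is $e^{-|x|^2/N_0}$ times a sum of squared moduli of entire functions. Thus $X^n/\sqrt{N_0}$ has a heterodyne density. By Hölder's inequality on each cell and (T1),

$$\sum_{\tilde x^n}\Pr(\tilde x^n|e)^\alpha\le\alpha^{-n}\Big(\frac b{\pi N_0}\Big)^{n(\alpha-1)} .$$

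By Markov's inequality, the smooth min-entropy rate is at least $\log(\pi N_0/b)+\frac{\log\alpha}{\alpha-1}$, uniformly over measurements. As $\alpha\downarrow1$, this tends to $\log(\pi eN_0/b)$. Since $H(\tilde X)-\log(\pi eN/b)\to0$ as $b\to0$, the key rate tends to

$$g(\eta N)+\log(N_0/N)=R_{\rm het}.$$

Heterodyne detection is a special case. ∎

## Appendix C: Proof of Theorem 6(c)

Let $t=\eta_E/\eta>1$. First consider the binary input $Sd/2$, where $S=\pm1$ is uniform and $\eta d^2=a$. Bob's two states have overlap $e^{-a/2}$. Their mixture has eigenvalues $(1\pm e^{-a/2})/2$, so Pinsker's inequality gives $H(S|B)\ge e^{-a}/2$.

Let $W$ be the outcome of Bob's Helstrom measurement. Its error probability is $p\le e^{-a}$. For $0<\lambda<1$ and $x,y>0$,

$$x\log(1+y/x)+y\log(1+x/y)\le\frac{x^{1-\lambda}y^\lambda}{\lambda(1-\lambda)} .$$

Apply this to the two Gaussian densities of Eve's output $Z$, weighted by $1-p$ and $p$, and integrate. We obtain

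$$H(S|W,Z)\le\frac{e^{-a[\lambda+\lambda(1-\lambda)t]}}{\lambda(1-\lambda)} .$$

For $\lambda>1/t$, the square bracket exceeds $1$. We can therefore fix $a$ so large that $\Gamma=H(S|B)-H(S|W,Z)$ is positive.

Now generate Alice's Gaussian amplitude $X$ as a mixture. With a small probability $\epsilon$, she raises a flag and sets $X=X_1+Sd/2$, where $X_1$ is uniform on the unit disc. Otherwise, she draws $X=X_1$ from the remainder of the Gaussian density, which is nonnegative for small $\epsilon$. Let $\Theta$ consist of the flag and $X_1$.

Alice sends a message from which Bob decodes a finite quantization of $\Theta^n$, by (T4). His measurement succeeds with probability tending to one, so it is gentle. On flagged modes he removes the decoded displacement and measures $W$. On the other modes, $W$ is constant. He then sends a message from which Alice recovers $W^n$, and both hash the quantized $\Theta^n$ together with $W^n$.

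As the quantization is refined, this achieves

$$I(\Theta;B)-I(\Theta;Z)+H(W|\Theta,Z)-H(W|\Theta,S).$$

In terms of the binary experiment above,

$$\begin{aligned}I(\Theta;B)&=g(\eta N)-\epsilon\,I(S;B),\\I(\Theta;Z)&=\log(1+\eta_EN)-\epsilon\,I(S;Z),\\H(W|\Theta,Z)-H(W|\Theta,S)&=\epsilon\,I(S;W|Z).\end{aligned}$$

The rate is therefore $R_{\rm het}+\epsilon\Gamma>R_{\rm het}$. ∎

## References

[1] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory* 39, 733 (1993).

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. I. Secret sharing," *IEEE Trans. Inf. Theory* 39, 1121 (1993).

[3] I. Devetak and A. Winter, "Distillation of secret key and entanglement from quantum states," *Proc. R. Soc. A* 461, 207 (2005).

[4] U. Pereg, R. Ferrara, and M. R. Bloch, "Key assistance, key agreement, and layered secrecy for bosonic broadcast channels," arXiv:2105.04033 (2021).

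[5] OpenAI, "The entropy photon-number inequality," preprint, github.com/openai/math (2026).

[6] S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, "Fundamental limits of repeaterless quantum communications," *Nat. Commun.* 8, 15043 (2017).

[7] S. Pirandola, "Energy-constrained two-way capacities of pure-loss and quantum-limited amplifier channels," arXiv:2610.06832 (2026).

[8] A. Falco, F. A. Mele, L. Lami, and V. Giovannetti, "Energy-constrained two-way capacities of the pure-loss channel," arXiv:2610.12365 (2026).

[9] S. Pirandola, M. Barber, L. Banchi, and G. Spedalieri, "Two-way quantum and secret-key capacities of bosonic channels," arXiv:2612.27191 (2026).

[10] Z. Pan, K. P. Seshadreesan, W. Clark, M. R. Adcock, I. B. Djordjevic, J. H. Shapiro, and S. Guha, "Secret key distillation across a quantum wiretap channel under restricted eavesdropping," arXiv:1903.03136 (2019).

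[11] M. Takeoka, K. P. Seshadreesan, and M. M. Wilde, "Unconstrained capacities of quantum key distribution and entanglement distillation for pure-loss bosonic broadcast channels," *Phys. Rev. Lett.* 119, 150501 (2017).

[12] K. Łukanowski, M. Wójcik, S. Olivares, K. Banaszek, and M. Jarzyna, "Security of binary-modulated optical key distribution against quantum-enhanced coherent eavesdropping," arXiv:2603.20395 (2026).

[13] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory* 61, 4809 (2015).

[14] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.* 23, 532 (2013).

[15] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals," Parts I and II, *IEEE Trans. Inf. Theory* 56, 3973 and 3997 (2010).

[16] S. Guha, P. Hayden, H. Krovi, S. Lloyd, C. Lupo, J. H. Shapiro, M. Takeoka, and M. M. Wilde, "Quantum enigma machines and the locking capacity of a quantum channel," *Phys. Rev. X* 4, 011016 (2014).

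[17] C. Lupo and S. Lloyd, "Continuous-variable quantum enigma machines for long-distance key distribution," *Phys. Rev. A* 92, 062312 (2015).

[18] E. H. Lieb, "Proof of an entropy conjecture of Wehrl," *Commun. Math. Phys.* 62, 35 (1978); E. A. Carlen, "Some integral identities and inequalities for entire functions and their application to the coherent state transform," *J. Funct. Anal.* 97, 231 (1991).

[19] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014), Ch. 5.

[20] A. Winter, "Tight uniform continuity bounds for quantum entropies," *Commun. Math. Phys.* 347, 291 (2016).

[21] I. Devetak and A. Winter, "Classical data compression with quantum side information," *Phys. Rev. A* 68, 042301 (2003).

[22] F. Furrer, J. Åberg, and R. Renner, "Min- and max-entropy in infinite dimensions," *Commun. Math. Phys.* 306, 165 (2011); M. Berta, F. Furrer, and V. B. Scholz, "The smooth entropy formalism for von Neumann algebras," *J. Math. Phys.* 57, 015213 (2016).

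[23] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory* 64, 5704 (2018).

[24] E. H. Lieb, "Convex trace functions and the Wigner–Yanase–Dyson conjecture," *Adv. Math.* 11, 267 (1973); A. Uhlmann, "Relative entropy and the Wigner–Yanase–Dyson–Lieb concavity in an interpolation theory," *Commun. Math. Phys.* 54, 21 (1977).
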